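# When Are Start-Up Costs Compatible with a Coalition-Proof VCG Auction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Start-up costs make supply bids nonconvex, and are usually regarded as an obstacle to coalition-proof Vickrey-Clarke-Groves (VCG) auctions for continuous goods. We determine when they are harmless. Call a market coalition-proof on a class of bids if its VCG outcome lies in the core for every profile from the class. We consider classes of nondecreasing, lower semicontinuous, finite-capacity bids that contain all two-part bids (a start-up cost plus a constant marginal cost) of one capacity $m$. For a single good, such a class is coalition-proof at every demand if and only if each of its bids is the cost of a fleet of units of size $m$ with economies of scale. For several types of goods with minimum requirements on sets of types, fleets give a coalition-proof market if and only if the requirements split into whole lots of size $m$ and residual lots governed by a matroid. Finally, in a single-good class that is closed under scaling and linear surcharges, even one bid with a start-up cost forces a common lot size.

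## 1 Introduction

The VCG mechanism makes truthful bidding a dominant strategy, but losing bidders may profit from collusion, and a firm may profit from using several identities. Karaca, Sessa, Walton and Kamgarpour [1] show that supermodularity of the market objective rules out both manipulations in reverse auctions over continuous goods. They prove supermodularity in two settings. The first has one good, marginally increasing bids on a common grid, and a demand on that grid. The second has convex bids and polymatroid-type requirements. They name generator start-up costs as a feature that these conditions miss, and turn to other payment rules.

This paper asks whether start-up costs really force one to give up the VCG mechanism. Which bids, and which requirements, can coexist with them? The answer is close to the opposite of convexity. Start-up costs of any magnitude are harmless if all units have the same size and enjoy economies of scale. One strictly convex bid added to such a market can make shill bidding profitable.

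The closest earlier results are Theorems 4 and 5 of [1] and their precursor [2], which give sufficient conditions only. Later work bounds the gain from manipulation when supermodularity fails [3], or studies core-selecting payments in nonconvex markets [4]. For indivisible items, substitutes valuations form a maximal domain for competitive equilibrium [5] and for core VCG outcomes [6], and we borrow the format of these theorems. The substitutes theory extends to multiple units and to divisible goods with concave valuations [7]. Core selection has also been studied when bidders both buy and sell [8]. We know of no earlier characterization that covers start-up costs for a continuous good.

Our sufficiency proofs build on two classical ideas. With concave costs and equal capacities, few production levels need to be fractional, as in the lot-sizing model of Florian and Klein [9]. In addition, agents are substitutes in assignment problems [10], a fact generalized by Murota's discrete convex analysis [11].

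We make four contributions.

- Theorem 1 proves supermodularity for fleets of equally sized units, under polymatroid-type requirements in whole lots and any convex second stage cost of the total quantity. It contains [1, Theorem 4].
- Theorem 2 shows that, for a single good, no other bid can be admitted alongside the two-part bids of that size.
- Theorem 3 shows that a common lot size remains necessary without two-part bids, if the class is closed under scaling and linear surcharges.
- Theorem 4 classifies all requirement functions that are coalition-proof with two-part bids of a common size.

Section 2 sets up the model, Section 3 states the results, and Section 4 works through examples. Proofs appear in the appendices.

## 2 Mechanism Framework

There are $t$ types of goods, indexed by $[t]$, and a finite set $L$ of bidders. Each bidder supplies one type, and $A^T$ denotes the bidders whose type lies in $T\subseteq[t]$. We write $x(A)=\sum_{l\in A}x_l$ and $a_+=\max(a,0)$.

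A *bid* is a nondecreasing, lower semicontinuous function $b:\mathbb R_+\to\mathbb R_+\cup\{\infty\}$ with $b(0)=0$ that is finite only on a bounded set. The supremum of this set is its *capacity*. For $S\subseteq L$, the market objective is

$$J(S)=\min\Big\{\sum_{l\in S}b_l(x_l)+d(x(L))\ \Big|\ x\ge0,\ \ x_{L\setminus S}=0,\ \ x(A^T)\ge M(T)\ \ \forall T\subseteq[t]\Big\},\tag{1}$$

with $J(S)=\infty$ if the problem is infeasible. Here $M:2^{[t]}\to\mathbb R_+$ is the *requirement function*, with $M(\emptyset)=0$. The second stage cost $d:\mathbb R_+\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous. We call $M$ *polymatroidal* if it is nondecreasing and supermodular. The *single-good market with demand $D$* has $d=0$ and the one constraint $x(L)\ge D$.

### 2.1 Coalition-proofness

The VCG utility of a truthful bidder $l$ is $J(L\setminus l)-J(L)$. The VCG outcome lies in the core if

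$$\sum_{l\in K}\big(J(L\setminus l)-J(L)\big)\le J(L\setminus K)-J(L)\qquad\text{for all }K\subseteq L.\tag{2}$$

**Definition 1.** A market is *coalition-proof on a class $\mathcal D$ of bids* if, for every finite profile of bids from $\mathcal D$, with any types and with repetitions allowed,

$$J(S\cup R)+J(S\cap R)\ge J(S)+J(R)\qquad\text{for all }S,R\subseteq L.\tag{3}$$

Inequality (3) has content only when $J(S\cap R)<\infty$. It says that the saving due to a bidder cannot grow when other bidders enter.

By [1, Theorem 2], Definition 1 is equivalent to (2) holding for all profiles from $\mathcal D$. If the operator accepts only such bids, then losers cannot profit from a joint deviation and nobody profits from several identities [1, Theorem 3]. If the definition fails, then (2) fails in some profile for a pair $K=\{i,j\}$. A firm that owns both plants then earns the right side of (2) under one identity, and the larger left side under two.

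### 2.2 Bids with start-up costs

Fix a size $m>0$. The *two-part bid* $(F,p)$, with $F,p\ge0$, costs $F+px$ for $0<x\le m$ and has capacity $m$. Let $\mathcal T_m$ be the class of these bids.

**Definition 2.** A *unit* is a bid $u$ that is finite exactly on $[0,m]$ and for which

$$\frac{u(x)}{x}\ \text{ is nonincreasing on }(0,m],\qquad \frac{u(m)-u(x)}{m-x}\ \text{ is nonincreasing on }[0,m).\tag{4}$$

A *fleet* is the aggregate cost $b(x)=\min\{\sum_i u_i(x_i)\mid\sum_i x_i=x\}$ of finitely many units. The class of fleets is $\mathcal F_m$.

Condition (4) expresses economies of scale. The average cost falls with output, and so does the average cost of topping up to full load. Every bid of capacity $m$ that is finite and concave on $[0,m]$, with a jump at zero allowed, is a unit. In particular, $\mathcal T_m\subseteq\mathcal F_m$.

A common capacity alone is not enough, as the next example shows.

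**Example 1.** The demand is 400 MW, and each of three bidders has a capacity of 400 MW. Bidder 1 has only a start-up cost of 600. Bidder 2 has cost $1.5x$, and bidder 3 has the strictly convex cost $3x^2/800$. Then $J(\{1\})=J(\{1,2\})=J(\{1,3\})=600$. Bidders 2 and 3 can supply 200 MW each, which gives $J(\{1,2,3\})=450$. A firm owning both earns 150 under one identity and 300 under two.

## 3 Coalition-Proof VCG Outcomes with Start-Up Costs

We begin with a sufficient condition.

**Theorem 1.** *Suppose that $M$ is polymatroidal and that its values are multiples of $m$. Then, for every convex lower semicontinuous $d$, the market (1) is coalition-proof on $\mathcal F_m$.*

Appendix B contains the proof. Taking $M=0$ and letting $d$ be the indicator of $[D,\infty)$ covers the single-good market with any demand $D$.

The marginally increasing staircase bids of [1, Theorem 4] are the fleets of units $(F,0)$. That result is therefore a special case, and its assumption that $m$ divides the demand can be dropped. Wherever Theorem 1 applies, the bidder optimal core-selecting payments of [1] equal the VCG payments.

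### 3.1 A single type of good

Our main result for one good is a converse. It identifies the admissible bids one at a time.

**Theorem 2.** *For a bid $b$, the following are equivalent.*

1. *In the single-good market, $J$ is supermodular for every demand and every profile that consists of $b$ and bids from $\mathcal T_m$.*
2. *The bid $b$ is finite exactly on $[0,nm]$ for some integer $n\ge0$. Its blocks $u_k(r)=b(km+r)-b(km)$, for $0\le k<n$ and $0\le r\le m$, are units. For each $r$, both $u_k(r)$ and $u_k(m)-u_k(r)$ are nondecreasing in $k$.*
3. *The bid $b$ is a fleet.*

The proof is in Appendix C. The second statement can be checked directly on a bid curve. It asks for economies of scale within each block, and for a merit order between blocks wherever they are cut. Theorems 1 and 2 together give a unique maximal class.

**Corollary 1.** *Let $\mathcal D\supseteq\mathcal T_m$. The single-good market is coalition-proof on $\mathcal D$ at every demand if and only if $\mathcal D\subseteq\mathcal F_m$.*

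Thus, an operator who accepts all two-part bids of size $m$ cannot accept a strictly convex bid. Nor can it accept a two-part bid of any other positive capacity with a positive start-up cost.

One may suspect that the common size is an artifact of admitting all of $\mathcal T_m$. The next result shows that a single start-up cost already forces it, provided that fuel prices and variable costs may vary.

**Theorem 3.** *Let $\mathcal D$ be closed under $b(x)\mapsto\alpha b(x)+\beta x$ for $\alpha>0$ and $\beta\ge0$. Suppose that $\mathcal D$ contains a bid $b_0$ with $0<b_0(0^+)<\infty$, and let $m$ be the smallest minimizer of the average cost $b_0(x)/x$ over $x>0$. If the single-good market is coalition-proof on $\mathcal D$ at every demand, then for every $b\in\mathcal D$ and every price $p\ge0$, the profit $px-b(x)$ is maximized at a multiple of $m$.*

In particular, every capacity in $\mathcal D$ is a multiple of $m$. See Appendix D for the proof.

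### 3.2 Several types of goods

We now set $d=0$ and allow an arbitrary requirement function. We may assume that $M$ is *tight*, meaning that

$$M(T)=\min\{z(T)\mid z\in\mathbb R^t_+,\ z(T')\ge M(T')\ \ \forall T'\}\quad\text{for all }T.$$

Indeed, replacing $M(T)$ by the right side does not change the feasible set.

With convex bids, every polymatroidal $M$ is coalition-proof [1, Theorem 5]. With start-up costs, the arithmetic of the requirements also matters.

**Definition 3.** The function $M$ has *lot form* if there are

- a partition of the types into regions $G_1,\dots,G_q$,
- polymatroidal functions $M_i$ on the subsets of $G_i$, whose values are multiples of $m$,
- a matroid on $\{1,\dots,q\}$, and sizes $\mu_i\in(0,m)$ that are constant on each of its connected components,

such that, with $B$ ranging over the bases of the matroid,

$$M(T)=\sum_{i=1}^q M_i(T\cap G_i)+\min_B\sum_{i\in B:\ G_i\subseteq T}\mu_i.\tag{5}$$

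Each region thus procures whole lots for its own requirements. In addition, the operator chooses a basis and buys one residual lot, of any local type, in each region of that basis. A region that is a loop of the matroid never supplies a residual lot.

**Theorem 4.** *Let $d=0$ and let $M$ be tight. The following are equivalent.*

1. *The market is coalition-proof on $\mathcal T_m$.*
2. *The market is coalition-proof on $\mathcal F_m$.*
3. *The function $M$ has lot form.*

Appendix E gives the proof. It also yields a quick necessary test: every increment $M(T\cup\sigma)-M(T)$ must either be a multiple of $m$ or equal the top increment $M([t])-M([t]\setminus\sigma)$.

## 4 Worked Examples

Units have size 400 MW in Examples 2–4.

**Example 2 (No uniform price).** The demand is 600 MW. Bidders 1 to 4 submit the two-part bids $(200,0.5)$, $(50,1)$, $(100,1.25)$ and $(550,0)$. Bidder 1 supplies 400 MW and bidder 2 supplies 200 MW, at a total cost of 650. No uniform price makes 200 MW profit-maximizing for bidder 2. Removing bidder 1, bidder 2, or both raises the cost by 150, 100 and 250, respectively. Hence (2) holds, as Theorem 1 predicts.

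**Example 3 (A fractional local requirement).** Zone 1 must supply 200 MW, and zones 1 and 2 together must supply 600 MW. This requirement is polymatroidal, but it fails the quick test. Place the bids $(400,0)$ and $(0,1)$ in zone 1, and the bid $(0,1)$ in zone 2. The cost is 600, with or without the second bid of zone 1. Now add a bid $(0,0)$ in zone 2. The cost becomes 200 with that second bid and 400 without it, so (3) fails.

**Example 4 (Several residual lots).** Any two of three zones must together supply 200 MW, and all three must supply 400 MW. This is (5) with $M_i=0$, $\mu_i=200$ and the uniform matroid of rank two. The market is coalition-proof on $\mathcal F_{400}$, although two units may run at part load.

**Example 5 (The reserve market of [1]).** In [1, Example 5], types A and B must together supply 100 MW, as must A and C, and the total must be 200 MW. Adding type A to $\{\mathrm B\}$ raises the requirement by 100, whereas the top increment of A is 200. By the quick test and Theorem 1, this market is coalition-proof on $\mathcal T_m$ exactly when 100 is a multiple of $m$.

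## 5 Conclusion

Once all two-part bids of one size are accepted, the admissible single-good bids are exactly the fleets of units of that size. The admissible requirement functions are exactly those in lot form. In these markets, the VCG mechanism is truthful, efficient and coalition-proof despite the nonconvex bids, provided that true costs belong to the accepted class.

Under the weaker assumptions of Theorem 3 we obtain a necessary condition only, and we do not determine the admissible shapes within a block. We also leave open power flow constraints, and unit sizes that differ between types.

## Appendix A. Preliminaries

Except in Appendix D, we scale quantities so that $m=1$. A *free unit* is the bid $(0,0)$. We use the following standard facts.

**(F1)** [12, 13] If $f$ is integer-valued and supermodular with $f(\emptyset)=0$, then $\{x\mid x(A)\ge f(A)\ \forall A\}$ is an integral generalized polymatroid. So is a matroid base polytope. This class is closed under products, and under nonempty intersections with integer boxes and integer slabs $k\le\sum_l x_l\le k'$. Every edge of such a polyhedron is parallel to some $e_l$ or $e_l-e_{l'}$.

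**(F2)** [11, Chapter 6] The integer points of these polyhedra form $M^\natural$-convex sets, and a linear function restricted to such a set is $M^\natural$-convex. Aggregation, that is, minimizing subject to prescribed sums over the parts of a partition of the coordinates, preserves $M^\natural$-convexity. Every $M^\natural$-convex function is supermodular.

**(F3)** [13] Let $M$ be polymatroidal. Every feasible $z$ dominates a *base*, which is a feasible point with $z([t])=M([t])$. For each $T$, some base has $z(T)=M(T)$, and this base can be taken integral if $M$ is. If $M(U)+M([t]\setminus U)=M([t])$, then $M(T)=M(T\cap U)+M(T\setminus U)$ for all $T$. Such *separators* $U$ are closed under complements and intersections.

For polymatroidal $M$, the function $f(A)=M(\{\tau\mid A^{\{\tau\}}\subseteq A\})$ is supermodular, and it describes the same constraints on $x\ge0$ as $M$ does [1, Appendix F]. Hence (F1) applies to the requirements in (1) when $M$ is also integer-valued.

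**Lemma 1.** *Let $M$ be polymatroidal and integer-valued, and let all bidders be units. For every $x\in[0,1]^L$ that meets the requirements, there is such an $x'$ with the same total, no larger cost, support contained in that of $x$, and at most one fractional coordinate. The full units of $x'$ meet the requirements on their own.*

*Proof.* Let $r$ be the fractional part of $x(L)$. For each $l$ with $0<x_l<1$, set

$$s_l=\begin{cases}u_l(x_l)/x_l&\text{if }x_l\le r,\\ (u_l(1)-u_l(x_l))/(1-x_l)&\text{if }x_l>r.\end{cases}$$

The first condition in (4) in the first case, and the second condition in the second case, give

$$u_l(v)\le u_l(x_l)+s_l(v-x_l)\qquad\text{for }v\in\{0,r,1\}.\tag{6}$$

Let $Q$ be the set of points of $[0,1]^L$ that meet the requirements and agree with $x$ on its integer coordinates. Intersect $Q$ with the hyperplane of total $x(L)$, and let $x'$ be a vertex of the intersection that minimizes $\sum_l s_lx'_l$.

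Then $x'$ is a vertex of $Q$, or it lies on an edge of $Q$ that is not parallel to the hyperplane. By (F1), all of its coordinates are $0$ or $1$, except possibly one that equals $r$. Summing (6) shows that the cost has not increased. The last claim holds because $M$ is integer-valued. ∎

**Lemma 2.** *Let a finite set $E$ of lots be partitioned into sets $E_l$, $l\in L$. Let $\mathcal I\subseteq2^E$ be a nonempty $M^\natural$-convex family, and let $w\in\mathbb R^E$. Then the function*

$$\Phi(S)=\min\{w(I)\mid I\in\mathcal I,\ \ |I\cap E_l|\le1\text{ for }l\in S,\ \ I\cap E_l=\emptyset\text{ for }l\notin S\}$$

*is supermodular.*

*Proof.* Add to each $E_l$ one element of weight zero that may be chosen freely. The enlarged family is a product of $M^\natural$-convex families. Aggregate $w$ over the enlarged sets $E_l$. By (F2), the result is supermodular, and its value at the indicator vector of $S$ is $\Phi(S)$. ∎

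Replacing each fleet by its units maps sets of bidders to sets of units. This map preserves unions, intersections and the value of $J$. To prove supermodularity on $\mathcal F_1$, we may therefore assume that all bidders are units.

## Appendix B. Proof of Theorem 1

Fix $S$ and $R$ with $J(S\cap R)<\infty$. Add to $S\cap R$ a unit whose start-up cost is so large that it stays idle in all four markets of (3). This changes none of the four values.

Take optimal allocations for $S\cup R$ and $S\cap R$, and round them by Lemma 1. Label them $x^1$ and $x^2$ so that their totals satisfy $X_1\ge X_2$. Write $X_i=k_i+r_i$ with $k_i$ an integer and $0\le r_i<1$.

The totals $X_1$ and $X_2$ may have different fractional parts, so we introduce three lots for each unit: a full lot, a lot of size $r_1$, and a lot of size $r_2$. For a set $I$ of lots, let $F$ be the set of units whose full lot is in $I$, and let $n_i$ count the lots of the kind $r_i$. Define $\mathcal I$ by requiring that $F$ meets the requirements $M$ and that

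$$\begin{aligned}&|F|=k_1,\quad n_1+n_2=1&&\text{if }k_1=k_2,\\ &n_1\le1,\quad n_2\le1,\quad k_2+1\le|F|+n_2\le k_1&&\text{if }k_1>k_2.\end{aligned}$$

In both cases $\mathcal I$ is built from products, boxes and slabs, so it is $M^\natural$-convex. It contains the sets of lots that represent $x^1$ and $x^2$, where a lot of size zero is given to the idle unit.

Every member of $\mathcal I$ has total size in $[X_2,X_1]$. This is clear in the first case. In the second case,

$$k_2+r_2\le|F|+n_2r_2+n_1r_1\le k_1+r_1.$$

Let $\lambda X+\nu$ be an affine function that agrees with $d$ at $X_1$ and $X_2$. By convexity, it is at least $d$ between these points. Give the lot of size $v$ at unit $l$ the weight $u_l(v)+\lambda v$, and define $\Phi$ as in Lemma 2.

A member of $\mathcal I$ with at most one lot per unit is a feasible allocation, so $J\le\Phi+\nu$. The allocations $x^1$ and $x^2$ show that equality holds at $S\cup R$ and at $S\cap R$. Therefore,

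$$J(S)+J(R)\le\Phi(S)+\Phi(R)+2\nu\le\Phi(S\cup R)+\Phi(S\cap R)+2\nu=J(S\cup R)+J(S\cap R).\qquad∎$$

## Appendix C. Proof of Theorem 2

Statement 3 implies statement 1 by Theorem 1.

**Statement 2 implies statement 3.** We show that $b$ is the aggregate cost of its own blocks. By Lemma 1, the cheapest way to produce $k+r$ from these blocks uses a set $F$ of $k$ full blocks and, if $r>0$, one more block $j$ at level $r$.

If the largest index $i\in F$ exceeds $j$, exchange the roles of $i$ and $j$. The cost changes by $(u_j(1)-u_j(r))-(u_i(1)-u_i(r))\le0$. We may thus assume that $j$ exceeds every index in $F$. Since $u_i(1)$ and $u_i(r)$ are nondecreasing in $i$, the cost is at least $\sum_{i<k}u_i(1)+u_k(r)=b(k+r)$. Using the blocks in order attains this value.

**Statement 1 implies statement 2.** Since bids are nondecreasing, we may assume that the demand is met exactly.

*Step 1: a two-price tariff.* Fix $r\in(0,1)$ and prices $p\ge q\ge0$. Let $\psi$ be continuous, with $\psi(0)=0$, slope $p$ on each interval $[k,k+r]$, and slope $q$ on each interval $[k+r,k+1]$. Let $\Lambda=\mathbb Z\cup(\mathbb Z+r)$. We claim that

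$$\text{for every }D\in\mathbb Z_++r,\ \text{ the minimum of }b-\psi\text{ over }[0,D]\text{ is attained on }\Lambda.\tag{7}$$

As $\Lambda\cap[0,D]$ is finite, continuity in $(p,q)$ lets us assume that $p>q>0$. Put $\theta=(p+q)/2$. Let $S$ consist of $\lceil D\rceil$ copies of each of the two-part bids $((p-\theta)r,\theta)$ and $(\psi(1),0)$. Let $S'$ contain $S$ and also $\lceil D\rceil$ copies of each of $(0,p)$ and $((p-q)r,q)$.

On $(0,1]$, the minimum of the first two bids equals $\psi$ at $r$ and $1$, and exceeds $\psi$ elsewhere. The minimum of the last two bids is $\psi$. By Lemma 1, the aggregate cost of $S'$ on $[0,D]$ is therefore $\psi$. The aggregate cost $\Gamma$ of $S$ satisfies $\Gamma\ge\psi$, with equality exactly on $\Lambda$.

At demand $D$ we have $J(S)=J(S')$, so supermodularity gives $J(S\cup b)\le J(S'\cup b)$. If $x$ is the optimal output of $b$ in $S\cup b$, then

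$$b(x)+\psi(D-x)\le b(x)+\Gamma(D-x)\le\min_{0\le x'\le D}\big(b(x')+\psi(D-x')\big).$$

Both inequalities must be equalities. Hence $D-x\in\Lambda$, and so $x\in\Lambda$. Comparing slopes shows that $\psi(D-x')=\psi(D)-\psi(x')$, which proves (7).

*Step 2: capacity and chords.* Let $n$ be the largest integer with $b(n)<\infty$, and let $a_k=b(k+1)-b(k)$ for $k<n$. Adding two free units to $b$ at demand $k+1$ shows that $a_{k-1}\le a_k$.

Apply (7) with $q=p$ and $D$ above the capacity of $b$, and let $r\downarrow0$. By lower semicontinuity, $b(x)-px$ is minimized at an integer, for every $p\ge0$. Letting $p\to\infty$ shows that $b=\infty$ beyond $n$. Taking $p=a_k$ gives

$$b(x)\ge b(k)+a_k(x-k)\qquad\text{for all }x\ge0.\tag{8}$$

For the remaining steps, fix $k<n$ and $r\in(0,1)$, and put

$$p_k=\frac{u_k(r)}r,\qquad q_k=\frac{a_k-u_k(r)}{1-r}.$$

By (8), we have $p_k\ge a_k\ge q_k\ge0$.

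*Step 3: the first condition in (4).* By (8), the function $b(x)-p_kx$ is minimized over $[0,k]$ at $k$. It has the same value at $k+r$. Hence (7), with $p=q=p_k$ and $D=k+r$, gives

$$b(x)\ge b(k+r)-p_k(k+r-x)\qquad\text{for }0\le x\le k+r.\tag{9}$$

For $x=k+v$ with $0<v<r$, this reads $u_k(v)/v\ge u_k(r)/r$. The comparison with the endpoint $1$ is $p_k\ge a_k$.

*Step 4: the merit order.* Let $k\ge1$, and let $e$ be the two-part bid $(0,p_k)$. By (9), adding $e$ to $b$ saves nothing at demand $k+r$. It must still save nothing after a free unit enters. Thus $b(k-1+r)\le b(k-1)+p_kr$, which is $u_{k-1}(r)\le u_k(r)$.

Next, consider $\{b,e\}$ at demand $k+1+r$, and add zero, one or two free units. The respective costs are at most $b(k+1)+p_kr$, exactly $b(k+r)$, and at most $b(k-1+r)$. Supermodularity gives

$$2b(k+r)\le b(k+1)+p_kr+b(k-1+r).$$

Substituting $p_kr=b(k+r)-b(k)$ yields $a_{k-1}-u_{k-1}(r)\le a_k-u_k(r)$. The cases $r=0$ and $r=1$ follow from $a_{k-1}\le a_k$.

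*Step 5: the second condition in (4).* Apply (7) with $p=p_k$, $q=q_k$ and $D>n$. By Step 4, the values of $b-\psi$ along $\Lambda$ are nonincreasing up to $k$, constant from $k$ to $k+1$, and nondecreasing afterwards. Hence $k+1$ is a global minimizer of $b-\psi$.

Comparing it with $k+v$, for $r<v<1$, gives $(a_k-u_k(v))/(1-v)\le q_k$. The comparison with the endpoint $0$ is $q_k\le a_k$. ∎

## Appendix D. Proof of Theorem 3

The minimizer $m>0$ exists because $b_0$ is lower semicontinuous, has bounded capacity, and jumps at zero. Put $p_0=b_0(m)/m$ and $g(x)=b_0(x)-p_0x$. Then $g\ge0$ and $g(m)=0$, while $g$ is finite and positive on $(0,m)$.

Let $b\in\mathcal D$ and $p\ge0$. Suppose that $h(x)=b(x)-px$ has a unique minimizer $y$ that is not a multiple of $m$. Set

$$n=\lceil y/m\rceil,\qquad D=nm,\qquad v=D-y\in(0,m).$$

Consider the costs $g$, $\varepsilon g$ and $h$, where $0<\varepsilon\le1$. Adding $\lambda x$ to each, with $\lambda=\max(p,p_0)$, produces bids in $\mathcal D$. These bids are nondecreasing, so the demand $D$ may be met exactly, and the addition changes every value of $J$ by $\lambda D$. We may therefore work with $g$, $\varepsilon g$ and $h$ directly.

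With $n$ copies of $g$, the cost is zero. Adding $\varepsilon g$ saves nothing.

With $n$ copies of $g$ and the bidder $h$, the minimum is attained and exceeds $h(y)$. Indeed, equality would require $h$ to supply $y$ and the copies of $g$ to supply $v$ at zero cost, which is impossible. Adding $\varepsilon g$ now brings the cost down to at most $h(y)+\varepsilon g(v)$. For small $\varepsilon$ this is a strict saving, contradicting (3).

Hence every unique minimizer is a multiple of $m$. The minimizer is unique for all but countably many $p$. For these prices, the minimum of $b(x)-px$ equals its minimum over the multiples of $m$. Both minima are continuous in $p$, so they agree for all $p\ge0$. ∎

## Appendix E. Proof of Theorem 4

Statement 2 implies statement 1 trivially.

### Statement 3 implies statement 2

For a set $H$ of regions, put $\hat N(H)=\min_B\sum_{i\in B\cap H}\mu_i$. Since $\mu$ is constant on the components of the matroid, $\hat N$ is a weighted sum of matroid corank functions. It is therefore nondecreasing and supermodular, and $M$ is polymatroidal.

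A *lot allocation* selects, in each region $i$, exactly $M_i(G_i)$ full units that meet the requirements $M_i$. It also selects a basis $B$ and, for each $i\in B$, one further unit of region $i$, which supplies $\mu_i$. By (5), lot allocations are feasible. We show that every feasible set of units has an optimal lot allocation.

By (F3), there is an optimal allocation $x$ with total $M([t])$. In region $i$ it meets $M_i$. Let $w_i$ be the total of region $i$ minus $M_i(G_i)$. By (5), we have $w(H)\ge\hat N(H)$ for all $H$, with equality for the set of all regions. Apply the description of the matroid base polytope to each component. It shows that, for some probability distribution on the bases,

$$w_i=\mu_i\Pr(i\in B)\qquad\text{for all }i.$$

Now apply Lemma 1 in each region. We obtain $M_i(G_i)$ full units that meet $M_i$ and, if $w_i>0$, one further unit $l_i$ at level $w_i\le\mu_i$. By (4),

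$$\sum_{i:\,w_i>0}u_{l_i}(w_i)\ge\sum_{i:\,w_i>0}\frac{w_i}{\mu_i}\,u_{l_i}(\mu_i)=\mathbb E\sum_{i\in B}u_{l_i}(\mu_i).$$

Hence some basis yields a lot allocation that costs no more than $x$.

Give each unit a full lot and a residual lot, each weighted by its cost. The admissible sets of full lots form an $M^\natural$-convex family by (F1). The admissible sets of residual lots are the bases of the matroid in which each region is replaced by parallel elements, one for each of its units. For the product of these two families, $J$ is the function $\Phi$ of Lemma 2.

### Statement 1 implies statement 3

We need one test for the failure of supermodularity.

**Lemma 3.** *Let $S\subseteq S'$ be profiles of two-part bids, and let $\sigma$ be a type. Let $\varphi(w)$ and $\varphi'(w)$ be their clearing costs when a quantity $w$ of type $\sigma$ is available for free. Suppose that there are finite constants $c,c'$ and numbers $0<\alpha<1$ and $\gamma>\alpha$ such that*

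- *$\varphi(w)\ge c+(\gamma-w)_+$ for all $w\ge0$, with equality for $w\ge\alpha$;*
- *$\varphi'(w)=c'$ for $w\ge\alpha$, and $\varphi'(0)\ge c'+1$.*

*Then the market is not coalition-proof on $\mathcal T_1$.*

*Proof.* Let $h=\min(\gamma,1)>\alpha$. Consider two bids of type $\sigma$, namely $e=(h,0)$ and $a=(0,1)$. Running $e$ at full load gives

$$J(S\cup e)\le h+c+(\gamma-1)_+=c+\gamma.$$

With $a$ present, the cost is still at least $c+\gamma$, whether or not $e$ runs. So $a$ saves nothing in $S\cup e$. On the other hand, $J(S'\cup e)=c'+h$, while $J(S'\cup\{e,a\})\le c'+\alpha$. The saving due to $a$ is thus positive in the larger market. ∎

A *pool at price $p$* consists of $\lceil M([t])\rceil$ bids $(0,p)$ of one type. Since a tight $M$ is nondecreasing, no allocation needs more than a pool can supply. Assume statement 1.

*Step 1: $M$ is polymatroidal.* Place a pool at price $1$ at every type, and a pool at price $0$ at every type outside $T$. By tightness, the cost is $M(T)$. Inequality (3) for these profiles is the supermodularity of $M$.

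We will use the following consequence. Fix supplies $z$ on a set $U$ of types, meeting all requirements inside $U$. The other types then face the requirement function

$$M'(T)=\max_{V\subseteq U}\big(M(T\cup V)-z(V)\big),\qquad T\subseteq[t]\setminus U.\tag{10}$$

This function is again polymatroidal. Suppose that the other types have pools at price $P$ on a set $T$ and at price $p\le P$ elsewhere. By (F3), the cost is $(P-p)M'(T)+pM'([t]\setminus U)$.

*Step 2: fractional increments are top increments.* For $\sigma\notin T$, write $\partial_\sigma(T)=M(T\cup\sigma)-M(T)$, and let $\bar\partial_\sigma=\partial_\sigma([t]\setminus\sigma)$. Suppose that $\partial_\sigma(T)$ is not an integer and is smaller than $\bar\partial_\sigma$. Put

$$n=\lfloor\partial_\sigma(T)\rfloor,\qquad\alpha=\partial_\sigma(T)-n,\qquad\gamma=\bar\partial_\sigma-n,\qquad P=1/\alpha.$$

Let $S$ consist of $n$ free units of type $\sigma$, pools at price $P$ on $T$, and pools at price $1$ on the remaining types. Let $S'$ also have pools at price $0$ on those remaining types.

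The market is feasible when $n+w\ge M(\{\sigma\})$, and in particular when $w\ge\alpha$. In that case, (10) with $U=\{\sigma\}$ gives constants $c,c'$ such that

$$\varphi(w)=c+(P-1)(\alpha-w)_++(\gamma-w)_+,\qquad\varphi'(w)=c'+P(\alpha-w)_+.$$

Otherwise both costs are infinite. Lemma 3 gives a contradiction. Hence every increment $\partial_\sigma(T)$ is an integer or equals $\bar\partial_\sigma$.

*Step 3: splitting off the matroid.* Write $\langle y\rangle=y-\lfloor y\rfloor$. For distinct $\sigma,\tau\notin T$, consider the second difference

$$\iota=\partial_\sigma(T\cup\tau)-\partial_\sigma(T)=\partial_\tau(T\cup\sigma)-\partial_\tau(T)\ge0.$$

If $\iota>0$, then $\partial_\sigma(T)$ and $\partial_\tau(T)$ are integers by Step 2. Both $\partial_\sigma(T\cup\tau)$ and $\partial_\tau(T\cup\sigma)$ then have fractional part $\langle\iota\rangle$. If $\iota=0$, the increments do not change. In either case,

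$$\langle\partial_\sigma(T\cup\tau)\rangle-\langle\partial_\sigma(T)\rangle=\langle\iota\rangle=\langle\partial_\tau(T\cup\sigma)\rangle-\langle\partial_\tau(T)\rangle.$$

The sum of the fractional parts of the increments along an ordering of a set is therefore independent of the ordering. It defines a function $N$ with increments $\langle\partial_\sigma(T)\rangle$ and second differences $\langle\iota\rangle$. The function $M_0=M-N$ has increments $\lfloor\partial_\sigma(T)\rfloor$ and second differences $\lfloor\iota\rfloor$. Both functions are polymatroidal, and $M_0$ is integer-valued.

Put $\mu_\sigma=\langle\bar\partial_\sigma\rangle$. By Step 2, each increment of $N$ at $\sigma$ is $0$ or $\mu_\sigma$, and $\langle\iota\rangle>0$ implies $\mu_\sigma=\mu_\tau$. Hence $N$ is additive over the classes of types with equal $\mu_\sigma$.

On a class with value $\mu>0$, the function $N/\mu$ is supermodular with increments in $\{0,1\}$. It is therefore the corank function $T\mapsto\min_B|B\cap T|$ of a matroid. Let $\mathcal M$ be the direct sum of these matroids, with the types that have $\mu_\sigma=0$ added as loops. Then

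$$N(T)=\min_B\sum_{\sigma\in B\cap T}\mu_\sigma,\tag{11}$$

where $B$ ranges over the bases of $\mathcal M$.

*Step 4: every cocircuit of $\mathcal M$ is a separator of $M_0$.* A cocircuit is a minimal set $U$ with $N(U)>0$. Put $\alpha=N(U)\in(0,1)$ and $W=[t]\setminus U$. Suppose that $M_0(U)+M_0(W)<M_0([t])$.

Let $y$ be an integral base of the restriction of $M_0$ to $U$. For $V\subseteq U$, define the supermodular function $g(V)=M_0(V\cup W)-y(V)$. Then

$$g(V)\le M_0(V\cup W)-M_0(V)\le M_0([t])-M_0(U)=g(U),$$

and $g(\emptyset)<g(U)$. The maximizers of $g$ are closed under intersection, so some type $\sigma\in U$ belongs to all of them.

Consider the quantities $M(V\cup W)-y(V)=g(V)+N(V\cup W)$. Their maximum over the sets $V\ni\sigma$ is $s=g(U)+N([t])$, attained at $V=U$. For $V\not\ni\sigma$, we have $g(V)<g(U)$ and $N(V)=0$, so supermodularity gives $N(V\cup W)\le N([t])-\alpha$. The maximum $c$ over these sets thus satisfies $c<s-\alpha$.

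Let $S$ consist of $y_\tau$ free units of each type $\tau\in U$, and pools at price $1$ on $W$. Let $S'$ also have pools at price $0$ on $W$. The supplies $y+we_\sigma$ meet the requirements inside $U$ exactly when $w\ge\alpha$. In that case, (10) gives

$$\varphi(w)=\max(c,s-w)=c+(\gamma-w)_+,\qquad\varphi'(w)=0,$$

where $\gamma=s-c>\alpha$. For $w<\alpha$, both costs are infinite. Lemma 3 again gives a contradiction.

*Step 5: the regions.* The parallel class of a nonloop $\sigma$ is the intersection of the cocircuits that contain $\sigma$. By Step 4 and (F3), every parallel class is a separator of $M_0$, and so is the set of loops. Take these sets as the regions, and let $M_i$ be the restriction of $M_0$ to $G_i$.

On the regions, use the simplification of $\mathcal M$. If $\mathcal M$ has loops, their region becomes one loop, with an arbitrary size in $(0,1)$. A basis in (11) may use any representative of a parallel class, so a class contributes to the minimum only when it lies entirely in $T$. Thus $M=M_0+N$ has the form (5). ∎
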